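# Sharp Berry-Esseen bounds of the weighted kernel estimator with LNQD linear process errors and weights of both signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted kernel estimator in a fixed design regression model whose errors form a linear process with absolutely summable coefficients and LNQD innovations. The innovations need not be stationary. They have bounded moments of order $r\in(2,3]$ and covariance tails $O(q^{-\theta})$, and the variance of the estimator is assumed nondegenerate. Let $N$ be the reciprocal of the largest absolute weight. For smoothly varying weights, the rate of normal approximation is $O(N^{-\min\{(r-2)/2,\,\theta/3\}})$, which is $O(N^{-1/2})$ when $r=3$ and $\theta\ge3/2$. On an equispaced design, this is the exact worst-case order for every compactly supported Lipschitz kernel that changes sign. Without smoothness of the weights, the exact worst-case order is $(\log N)^{-1/2}$, and it is at least $(\log N)^{-1}$ even over strictly stationary innovations.

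**MSC:** 60F05; 62G08; 62G20

**Keywords:** weighted kernel estimator; LNQD sequence; Berry-Esseen bound; linear process; signed weights

## 1 Introduction

Consider the fixed design regression model
$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\tag{1.1}$$
where $0=t_0\le t_1\le\dots\le t_n\le1$. Given a kernel $K$ and a bandwidth $h_n$, the estimator of Priestley and Chao [1] is
$$g_n(t)=\sum_{i=1}^nw_iY_i,\qquad w_i=\frac{t_i-t_{i-1}}{h_n}K\Big(\frac{t-t_i}{h_n}\Big).\tag{1.2}$$

Normal approximation of weighted regression estimators was studied by Yang [2] for negatively associated errors, and by Liang and Li [3] for linear processes built on such variables. Zhuansun *et al.* [4] reached a rate close to $n^{-1/4}$ for $\varphi$-mixing errors. For unweighted sums, Birkel [5] obtained $n^{-1/2}\log^2n$ under positive association, third moments and exponential covariance decay. Wiroonsri [6] obtained the Wasserstein rate $n^{-1/4}$ for bounded negatively associated sequences with exponential decay. Jirak [7] proved optimal rates for functions of i.i.d. sequences under a coupling condition. Here we work with the following dependence structure.

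**Definition 1.1** ([8]) A pair $(S,T)$ is negative quadrant dependent (NQD) if $P(S\le u,T\le v)\le P(S\le u)P(T\le v)$ for all $u,v$.

**Definition 1.2** ([9]) A family $\{e_j\}$ is linearly negative quadrant dependent (LNQD) if any two linear combinations with positive coefficients, taken over disjoint finite index sets, are NQD.

For LNQD variables, Wang and Zhang [10] gave uniform rates in the central limit theorem, and Li *et al.* [11] proved asymptotic normality of weighted estimators. Hu *et al.* [12] obtained a rate near $n^{-1/4}\log n$ for sample quantiles. The closest work is that of Ding, Chen and Li [13]. They treat (1.2) for linear process errors with stationary LNQD innovations and state a rate approaching $n^{-1/6}$.

Definition 1.2 concerns positive coefficients only, whereas higher order kernels and general linear processes produce coefficients of both signs. We determine what the signs cost. For smooth weights we improve the rate of [13] to the exact worst-case rate. For general weights we show that the worst-case rate is logarithmic, so the bound of [13] cannot hold uniformly under its stated hypotheses.

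Several tools are borrowed: Newman's covariance inequality [9], Shao's convex comparison [14], Tikhomirov's differential equation and product expansion [15], and the random kernel form of Stein's method used by Chen and Shao [16]. Our logarithmic upper bound follows the truncation and analytic continuation scheme of Sapogov's stability theorem (see [17]). A related logarithmic instability, for laws on a disc observed through a restricted set of projections, appears in [18]. The main difficulty in our lower bounds is to produce such behaviour while keeping all the LNQD inequalities.

Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the results. Throughout, $Z$ is a standard normal variable independent of everything else, with density $\varphi$ and distribution function $\Phi$, and $\varphi_\lambda$ is the density of $\lambda Z$. The positive constants $C,c$ depend only on the parameters $M,r,\theta,s$ below, unless stated otherwise.

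## 2 Assumptions and main results

Fix $t$, and put $w_i=0$ for $i\notin\{1,\dots,n\}$. Write
$$N=\frac1{\max_i|w_i|},\qquad \rho_n^2=\operatorname{Var}g_n(t),\qquad U_n=\frac{g_n(t)-Eg_n(t)}{\rho_n},$$
$$\Delta_n=\sup_y|P(U_n\le y)-\Phi(y)|,\qquad V(q)=\sup_i\sum_{j:|j-i|\ge q}|\operatorname{Cov}(e_i,e_j)|.$$
We use the following assumptions, in which $M\ge1$, $2<r\le3$ and $\theta>0$.

- **(A1)** $\varepsilon_i=\sum_{j\in\mathbf Z}a_je_{i-j}$ with $\sum_j|a_j|\le M$. The sequence $\{e_j\}$ is LNQD, $Ee_j=0$, $E|e_j|^r\le M$, and $V(q)\le Mq^{-\theta}$ for $q\ge1$.
- **(A2)** $\sum_i|w_i|\le M$ and $N\ge2$.
- **(A3)** $\rho_n^2\ge1/(MN)$.
- **(A4)** $\sum_{i\in\mathbf Z}(w_{i+1}-w_i)^2\le MN^{-3}$.

**Remark 2.1** Conditions (A2) and (A3) correspond to Lemma 3.1 and condition (A4) of [13]. No stationarity is assumed, and no rate is required for $\sum_{|j|>n}|a_j|$. Suppose that $t_i=i/n$, $t\in(0,1)$, $h_n\to0$, $nh_n\to\infty$, and $K\not\equiv0$ is Lipschitz with compact support. Then $N\asymp nh_n$, and (A2) and (A4) hold for large $M$ and $n$.

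Under (A1) we have $U_n=\sum_lb_le_l$ with $b_l=\rho_n^{-1}\sum_iw_ia_{i-l}$. The interaction of the two signs is measured by
$$\kappa_n=\sum_{i,j}b_i^+b_j^-|\operatorname{Cov}(e_i,e_j)|.$$

**Theorem 2.1** *Assume (A1)-(A3), and let $0<s\le r-2$ and $s<\theta$. Then*
$$\Delta_n\le C\min\big\{N^{-s/2}+\kappa_n^{1/3},\ (\log N)^{-1/2}\big\}.$$

**Corollary 2.1** *Assume (A1)-(A4). Then*
$$\Delta_n\le CN^{-\min\{(r-2)/2,\ \theta/3\}}.\tag{2.1}$$
*If (A4) is replaced by $\sum_i|w_{i+1}-w_i|\le M/N$, then (2.1) holds with $\theta$ replaced by any $\theta'\in(0,1)$ with $\theta'\le\theta$, and with $C$ depending also on $\theta'$.*

For given weights and coefficients $a_j$, let $\Delta_n^{\max}$ be the supremum of $\Delta_n$ over all laws of $\{e_j\}$ satisfying (A1) and (A3). In the next two theorems, $h_n\to0$, $nh_n\to\infty$, and $M$ is a sufficiently large constant. In both, $N\asymp nh_n$.

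**Theorem 2.2** *Let $t_i=i/n$, $t\in(0,1)$ and $\varepsilon_i=e_i$. Let $K$ be any compactly supported Lipschitz kernel taking both signs. Then, as $n\to\infty$,*
$$\Delta_n^{\max}\asymp N^{-\min\{(r-2)/2,\ \theta/3\}}.$$

**Theorem 2.3** *Let $K(u)=(1-|u|)_+$, $t=1/2$, $t_i-t_{i-1}=(2+(-1)^i)/(2n)$ and $\varepsilon_i=e_i-e_{i-1}/2$. Then, for every $r\in(2,3]$ and $\theta>0$, as $n\to\infty$,*
$$\Delta_n^{\max}\asymp(\log N)^{-1/2}.$$
*The supremum restricted to strictly stationary $\{e_j\}$ is at least $c/\log N$ for large $n$.*

**Remark 2.2** For $r=3$ and $V(q)\asymp q^{-\theta}$, the bound in Theorem 2.1 of [13] is at least of order
$$\inf_{p,q}\{(q/p)^{1/3}+(p/N)^{1/3}+q^{-\theta/3}\}\asymp N^{-\theta/(6\theta+3)}.$$
The exponent $\min\{1/2,\theta/3\}$ in (2.1) is larger for every $\theta$. If $K\ge0$ and all $a_j\ge0$, then $\kappa_n=0$. In that case Theorem 2.1 gives $N^{-(r-2)/2}$ without (A4), provided that $\theta>r-2$.

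**Remark 2.3** With $h_n=n^{-1/5}$, the stationary examples of Theorem 2.3 satisfy the hypotheses of [13], whose bound is then a negative power of $n$. That bound therefore cannot hold with a constant depending on the innovations only through moment, variance and covariance bounds. The step at issue is Lemma 3.8 of [13], where block sums with coefficients of both signs are treated as LNQD.

In our lower bounds the law of $\{e_j\}$ depends on $n$. We do not determine the exact orders within the stationary class, except in Theorem 2.2 with $\theta\ge3(r-2)/2$, where the extremal example is i.i.d.

## 3 Some preliminary lemmas

A star indicates that the summands have been replaced by independent copies. The first lemma collects standard consequences of Hoeffding's covariance identity. The measure $\nu$ in it is the image, under $(u,v)\mapsto u+v$, of $\{P(S\le u)P(T\le v)-P(S\le u,T\le v)\}\,du\,dv$.

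**Lemma 3.1** ([8, 9]) *Let $(S,T)$ be a square integrable NQD pair, and put $\kappa=|\operatorname{Cov}(S,T)|$.*

1. *There is a positive measure $\nu$ of mass $\kappa$ such that, whenever $\psi'$ is Lipschitz,*
$$E\psi(S^*+T^*)-E\psi(S+T)=\int\psi''d\nu.$$
*Moreover, $|E\psi(S^*-T^*)-E\psi(S-T)|\le\kappa\|\psi''\|_\infty$.*
2. *$|\operatorname{Cov}(f(S),\tilde f(T))|\le\kappa\|f'\|_\infty\|\tilde f'\|_\infty$ for Lipschitz $f,\tilde f$. If $f,\tilde f$ are any functions monotone in the same direction, this covariance is nonpositive whenever it exists.*
3. *A sum of independent NQD pairs is NQD. Hence a sum of independent LNQD vectors is LNQD.*

In Lemmas 3.2-3.6, $\{e_j\}$ is as in (A1) and $s$ is as in Theorem 2.1. The sequence $\{b_j\}$ is any finitely supported sequence with
$$0\le b_j\le\beta\le1,\qquad\sum_jb_j^2\le C.$$
Put $X_j=b_je_j$, $S_A=\sum_{j\in A}X_j$, $W=S_{\mathbf Z}$, $\sigma^2=\operatorname{Var}W$ and $\delta=\beta^s$. Write
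$$\chi_A(t)=Ee^{itS_A},\qquad\tilde\chi_A(t)=e^{-t^2\operatorname{Var}(S_A)/2},\qquad\chi=\chi_{\mathbf Z}.$$
Let $v(L)=\sum_jEX_j^2\min(1,X_j^2/L^2)$. Summing geometric series gives
$$\sum_{k\in\mathbf Z}(2^kL)^sv(2^kL)\le C\sum_jE|X_j|^{2+s}\le C\delta\qquad(L>0).\tag{3.1}$$
For a partition $\mathcal B$ of $\mathbf Z$ into intervals of length $m$, put $\tau=\beta\sqrt m$ and
$$u(\mathcal B)=\sum_{B\in\mathcal B}|\operatorname{Cov}(S_B,W-S_B)|=\sum_{B\in\mathcal B}ES_B^2-\sigma^2.$$

**Lemma 3.2**

1. *The average of $u(\mathcal B)$ over the $m$ such partitions is at most $Cm^{-s}$.*
2. *$E|S_A|^{2+s}\le C(\sum_{j\in A}b_j^2)^{1+s/2}$ for every $A$.*
3. *$\sum_BE(|S_B|-L)_+^2\le\sum_BE(|S_B^*|-L)_+^2\le C\{(\tau/L)^8+v(L)\}$ for $L>0$.*

*Proof* Since $2b_ib_j\le b_i^2+b_j^2$, the average in (1) is at most $Cm^{-1}\sum_{q\le m}V(q)\le Cm^{-s}$.

By Lemma 3.1(1), induction and monotone approximation, $E\psi(S_A)\le E\psi(S_A^*)$ for the convex functions in (2) and (3). Rosenthal's inequality [19] then gives (2).

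For (3), write $S_B^*=S'+S''$, where $S'$ is the sum of the centred variables $X_j^*1\{|X_j^*|\le L\}$. Then
$$(|S_B^*|-L)_+^2\le2L^{-8}|S'|^{10}+2|S''|^2.$$
Apply Rosenthal's inequality of order 10 to $S'$, and use $\sum_B(\sum_{j\in B}b_j^2)^5\le C\tau^8$. □

**Lemma 3.3** *For all real $t$, $|\chi(t)-e^{-\sigma^2t^2/2}|\le C\delta|t|^{2+s}$.*

*Proof* Take the nested dyadic partitions $\mathcal B_m$, $m=1,2,4,\dots,m_0$, and apply a common uniform shift modulo $m_0$. For large $m_0$, the support of $\{b_j\}$ lies in one block of $\mathcal B_{m_0}$ with probability at least $1/2$. By Lemma 3.2(1), we can fix such a shift with
$$\sum_mm^{3s/4}u(\mathcal B_m)\le C.\tag{3.2}$$
For a dyadic block $I$ with halves $I_1,I_2$, let $\nu_I$ be the measure of Lemma 3.1 for $(S_{I_1},S_{I_2})$, and let $\kappa_I$ be its mass. Put $\nu=\sum_I\nu_I$. Note that $2\sum_{|I|>m}\kappa_I=u(\mathcal B_m)$.

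We first bound the tails of $\nu$. Let $L/\beta$ exceed a large constant, and choose a dyadic $m\asymp(L/\beta)^{3/2}$, so that $\tau/L\le C(\beta/L)^{1/4}$. If $m>m_0$, use $m_0$ instead; then $u(\mathcal B_m)=0$. Splitting $B\in\mathcal B_m$ from the top down, with $\psi(x)=(|x|-L)_+^2$, gives
$$E\psi(S_B^*)-E\psi(S_B)=\sum_{I\subset B}\int E\psi''(x+R_I)\,\nu_I(dx).$$
Here $R_I$ is a sum of independent copies of the other current block sums. It is centred and has variance at most $C\tau^2$. By Chebyshev's inequality, $E\psi''(x+R_I)\ge1$ for $|x|>2L$. Hence Lemma 3.2(3) and (3.2) give
$$\nu\{|x|>2L\}\le u(\mathcal B_m)+C\{(\tau/L)^8+v(L)\}\le C\{(\beta/L)^{9s/8}+v(L)\}.$$
Since $\nu(\mathbf R)\le C$, it follows from (3.1) and (3.2) that
$$\int|x|^sd\nu\le C\delta,\qquad\sum_I\kappa_I(\beta^2|I|)^{s/2}\le C\delta.\tag{3.3}$$

By Lemma 3.1(1), $\chi_I=\chi_{I_1}\chi_{I_2}+t^2\int e^{itx}d\nu_I$. By the mean value theorem, $\tilde\chi_I=\tilde\chi_{I_1}\tilde\chi_{I_2}+t^2\kappa_Ie^{-y}$ for some $0\le y\le Ct^2\beta^2|I|$. Thus $d_I=|\chi_I-\tilde\chi_I|$ satisfies
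$$d_I\le d_{I_1}+d_{I_2}+C|t|^{2+s}\Big\{\int|x|^sd\nu_I+\kappa_I(\beta^2|I|)^{s/2}\Big\}.$$
At the leaves, $d_{\{j\}}\le C|t|^{2+s}E|X_j|^{2+s}$. Summing over the tree and using (3.3) proves the lemma. □

**Lemma 3.4** *If $\sigma^2\ge c$, then $|\chi(t)|\le e^{-\sigma^2t^2/2}+C\beta^{s/8}$ for $|t|\le\beta^{-3/4}$.*

*Proof* Take $m=\lceil\beta^{-1/4}\rceil$ and a partition with $u(\mathcal B)\le Cm^{-s}$. Then $\sum_BE|S_B|^{2+s}\le C\tau^s$. We have
$$\chi'(t)=i\sum_BES_Be^{it(W-S_B)}+iE\Big[e^{itW}\sum_BS_B(1-e^{-itS_B})\Big].$$
The first sum has modulus at most $|t|u(\mathcal B)$. The second term equals $-tE[e^{itW}\sum_BS_B^2]+O(|t|^{1+s}\tau^s)$.

The function $\min(x^2,1)$ is the sum of its two monotone halves, so Lemma 3.1(2) gives $\operatorname{Var}\sum_B\min(S_B^2,1)\le C\tau^s$. Also $\sum_BE(S_B^2-1)_+\le C\tau^s$. Therefore
$$E\Big|\sum_BS_B^2-\sigma^2\Big|\le u(\mathcal B)+C\tau^{s/2}.$$
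As $\tau\le C\beta^{7/8}$, we obtain $|\chi'(t)+\sigma^2t\chi(t)|\le C|t|\beta^{s/8}$. Integrating this inequality gives the result. □

**Lemma 3.5** *Let $\sigma=1$. There is $\gamma=\gamma(s,\theta)\in(0,1/8]$ such that, with $T=\beta^{-s/2-2\gamma}$,*
$$\int_{-T}^T\frac{|\chi(t)-e^{-t^2/2}|}{|t|}\,dt\le C\delta.$$

*Proof* By Lemma 3.3 we may assume that $\beta$ is small. Let $J$ be a large constant. Cut $\mathbf Z$ into consecutive intervals $A_1,\dots,A_k$ such that $\sum_{j\in A_i}b_j^2$ is at most $2/J$ for all $i$ and at least $1/J$ for $i<k$. Then $k\le CJ$.

The variances of the $S_{A_i}$ are at most $C/J$, and their sum is at least 1. Hence at least $cJ$ of them exceed $c/J$; call these intervals good. Fix $J$ so that there are more than $1+32/s$ good intervals.

The covariance between the sums on the two sides of a cut has modulus at most
$$\beta^2\sum_{q\le\beta^{-2}}V(q)+CV(\lceil\beta^{-2}\rceil)\le C\beta^{2\vartheta}.$$
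Here $\vartheta=1$ if $s=1$, and otherwise $\vartheta$ is fixed in $(s,\min(\theta,1))$. So $\chi$ and $e^{-t^2/2}$ differ from $\prod_i\chi_{A_i}$ and $\prod_i\tilde\chi_{A_i}$, respectively, by at most $Ct^2\beta^{2\vartheta}$.

Compare the two products one factor at a time. Use Lemma 3.3 for the changed factor and Lemma 3.4 for the remaining good factors. This gives
$$|\chi(t)-e^{-t^2/2}|\le C\delta|t|^{2+s}(e^{-ct^2}+\beta^4)+Ct^2\beta^{2\vartheta}\qquad(|t|\le\beta^{-3/4}).$$
If $s<1$, the lemma follows on taking $2\gamma\le\vartheta-s$. If $s=1$, this estimate handles the range $|t|\le\beta^{-1/2}$.

Now let $s=1$ and $\beta^{-1/2}\le|t|\le\beta^{-3/4}$. Put $x=\beta|t|$ and $q=\lceil x^{-1/2}\rceil$. For $j<k$, divide the last $3q$ indices of $A_j$ into three intervals of length $q$, with sums $G_{j1},G_{j2},G_{j3}$. Set
$$\Pi=\prod_{j<k}\Big\{1-\prod_{l=1}^3(1-e^{-itG_{jl}})\Big\}.$$
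By Hölder's inequality and Lemma 3.2(2), $E|1-\Pi|\le Cx^3q^{3/2}$.

On expansion, $Ee^{itW}\Pi$ is a signed sum of boundedly many characteristic functions of subsums of $W$. Each subsum omits an interval of length $q$ at every cut. It therefore splits into $k$ separated pieces, and its characteristic function factorizes up to an error
$$Ct^2\beta^2\sum_{l>q}V(l)\le Cx^2q^{1-\theta}.$$
The $j$th piece differs from $A_j$ in at most $6q$ indices, and $q\beta^2$ is small. The good pieces thus still have variance at least $c$, and Lemma 3.4 bounds the product by $C\beta^4$.

Since $\theta>1$, we obtain
$$|\chi(t)|+e^{-t^2/2}\le C(x^{9/4}+x^{2+(\theta-1)/2}+\beta^4)\le Cx^{2+c}.$$
The remaining integral is at most $C(\beta T)^{2+c}$, which is $O(\beta)$ for small $\gamma$. □

Lemma 3.5 controls the distribution function down to a scale slightly below $\sqrt\delta$. Below that scale we use the sign of the dependence.

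**Lemma 3.6** *If $\sigma^2\ge c$, then $\sup_y|P(W\le\sigma y)-\Phi(y)|\le C\delta$.*

*Proof* We may assume that $\sigma=1$. Put $D(y)=P(W\le y)-\Phi(y)$ and $\Delta=\sup|D|$, and suppose that $\Delta\ge4\delta$. With $\ell_0=\Delta/4$,
$$\sup_xP(|W-x|\le L)\le C\min(1,L)\qquad(L\ge\ell_0).\tag{3.4}$$

Fix a smooth nondecreasing $\Theta$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Fix $z$, and put $\Theta_\ell(x)=\Theta((x-z)/\ell)$. The Fourier transform of $\Theta'$ decays faster than any power. So Fourier inversion and Lemma 3.5 give
$$|E\Theta_\ell(W)-E\Theta_\ell(Z)|\le C\delta\qquad\text{for }\ell\ge\ell_*:=\sqrt\delta\,\beta^\gamma.$$
The function $\psi_\ell=\Theta_\ell-\Theta_{2\ell}$ takes values in $[0,1]$ and is supported in $[z+\ell,z+4\ell]$. Since $1\{x>z\}\ge\Theta_{\ell_0}(x)$, telescoping yields
$$D(z)\le\frac\Delta2+C\delta+\sum_\ell\{E\psi_\ell(Z)-E\psi_\ell(W)\},\tag{3.5}$$
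where $\ell$ runs over the numbers $2^j\ell_0<\ell_*$, $j\ge0$.

*One scale.* Fix such an $\ell$, and write $\psi=\psi_\ell$ and $\lambda=\ell/\delta\in[1,\delta^{-1/2}]$. Take $m=\lceil\lambda^{(1+\gamma)/s}\rceil$ and a partition with $u:=u(\mathcal B)\le C\lambda^{-1-\gamma}$. Then $\tau^2\le2(\delta^2\lambda^{1+\gamma})^{1/s}\le2\delta^2\lambda^{1+\gamma}$, so
$$\tau+\delta\le C\ell\lambda^{-1/4},\qquad\tau\le C\sqrt{\delta\ell}\,\beta^{-\gamma}.\tag{3.6}$$

Let $f(x)=\int_{-\infty}^x\psi$, so that $0\le f\le3\ell$. As $|D(x)|\le\min(\Delta,x^{-2})$, integration by parts gives
$$E\psi(Z)=EZf(Z)\le EWf(W)+C\ell\sqrt\Delta.\tag{3.7}$$
Because $f$ is nondecreasing, $ES_Bf(W-S_B)\le0$. Consequently
$$EWf(W)\le E\int R(x)\psi(W-x)\,dx,\tag{3.8}$$
where
$$R(x)=\sum_B|S_B|\,1\{0<x<S_B\text{ or }S_B<x<0\}.$$

Put $y(L)=\sum_BES_B^21\{|S_B|>L\}$. For fixed $x$, the summands of $R(x)$ are monotone in the same direction. Lemmas 3.1(2) and 3.2(3) therefore give
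$$\int ER=1+u,\qquad|x|ER(x)\le y(|x|),\qquad\operatorname{Var}R(x)\le y(|x|),$$
$$y(L)\le C\min\{1,(\tau/L)^8\}+Cv(L).$$
We divide the right side of (3.8) into three parts.

(a) *The mean of $R$ on $|x|\le\ell$.* Comparison with $Z$ gives $\sup_x|E\psi'(W-x)|\le C(\ell+\Delta/\ell)\le C\Delta/\ell$. By (3.1), $\int_0^\ell y\le C(\tau+\delta)$. Using (3.4) and (3.6), this part is at most
$$(1+u)E\psi(W)+C\frac\Delta\ell(\tau+\delta)\le E\psi(W)+C\delta\lambda^{-\gamma}+C\Delta\lambda^{-1/4}.$$

(b) *The fluctuation of $R$ on $|x|\le\ell$.* By (3.4), $E\psi^2(W-x)\le C\ell$. By (3.1), $v(L)\le C\delta/L$ for $L\le1$. The Cauchy-Schwarz inequality bounds this part by
$$C\sqrt\ell\int_0^\ell\sqrt y\le C\sqrt\ell\,(\tau+\sqrt{\delta\ell})\le C\ell\sqrt\delta\,\beta^{-\gamma}.$$

(c) *The range $|x|>\ell$.* Let $L$ run over $2^j\ell$, $j\ge0$. On each half-line $R$ decreases with $|x|$, so
$$\int_{L<|x|\le2L}R(x)\psi(W-x)\,dx\le3\ell\{R(L)+R(-L)\}1\{|W-z|\le6L\}.$$
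By (3.4), the expectation is at most $C\ell\{y(L)+\sqrt{y(L)\min(1,L)}\}$. By (3.1) and (3.6), the sum over $L$ is at most
$$C\delta\lambda^{-1}+C\ell\sum_{L\ge\ell}v(L)+C\ell\sqrt\delta\log(e/\delta).$$

*Summation over scales.* Combining (3.7), (3.8) and (a)-(c), we get
$$E\psi_\ell(Z)-E\psi_\ell(W)\le C\Big\{\ell\sqrt\Delta+\delta\lambda^{-\gamma}+\Delta\lambda^{-1/4}+\ell\sqrt\delta\,\beta^{-\gamma}+\ell\sum_{L\ge\ell}v(L)\Big\}.$$
The first four terms form geometric series in $\ell$. The last sums to at most $C\sum_L\min(1,L)v(L)\le C\delta$. Hence (3.5) gives
$$D(z)\le\Delta/2+C(\delta+\delta^{1/2}\Delta^{1/2}+\delta^{1/4}\Delta^{3/4}).$$
The sequence $\{-e_j\}$ is also LNQD, so the same bound holds for $\sup(-D)$. It follows that $\Delta\le C\delta$. □

The last lemma constructs LNQD vectors. Call $\mathbf p,\mathbf q\in\mathbf R^d$ *admissible* if they are unit vectors with nonnegative entries and disjoint supports.

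**Lemma 3.7** *There is an absolute constant $\eta_0\in(0,1/2)$ with the following property. Let $\xi$ have density $1+H$ with respect to the standard Gaussian law on $\mathbf R^d$, where $|H|\le\eta_0$. Let $G$ be an independent centred Gaussian vector whose covariance matrix is at most $I$ and has nonpositive off-diagonal entries. Suppose that, for all admissible $\mathbf p,\mathbf q$ and all $u,v$,*
$$\operatorname{Cov}(1\{\mathbf p\cdot\xi>u\},1\{\mathbf q\cdot\xi>v\})\le\eta_0\,\rho\,\varphi(u)\varphi(v),\tag{3.9}$$
*where $\rho=-\operatorname{Cov}(\mathbf p\cdot G,\mathbf q\cdot G)$. Then $\xi+G$ is LNQD.*

*Proof* Since $\mathbf p\perp\mathbf q$, we have $0\le\rho\le1/2$. Let $\Gamma$ be the covariance of the indicators of $\{\mathbf p\cdot(\xi+G)>u\}$ and $\{\mathbf q\cdot(\xi+G)>v\}$. We must show that $\Gamma\le0$.

Let $k_x$ be the value at $(u,v)$ of the centred normal density with variances $1+\operatorname{Var}(\mathbf p\cdot G)$ and $1+\operatorname{Var}(\mathbf q\cdot G)$, and covariance $-x$. Put $x_0=(1+|u|)^{-1}(1+|v|)^{-1}$. The formula for this density shows that $k_x\asymp k_0$ for $0\le x\le\min(\rho,x_0)$, with absolute constants.

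Suppose first that $\rho\le x_0$, and condition on $G$. By (3.9), the mean conditional covariance is at most $\eta_0\rho k_\rho$. The densities of $\mathbf p\cdot\xi$ and $\mathbf q\cdot\xi$ are at least $\varphi/2$. Gaussian interpolation in the covariance of $(\mathbf p\cdot G,\mathbf q\cdot G)$ then bounds the covariance of the conditional means by $-\frac14\int_0^\rho k_x\,dx$. So $\Gamma\le0$ for small $\eta_0$.

Suppose next that $\rho>x_0$. Let $A$ be the first event if $u\ge0$ and its complement otherwise, and define $B$ in the same way from the second event. Let $P_0$ refer to the case $H=0$. Under $P_0$, the Gaussian tail bound gives
$$\Gamma=-\int_0^\rho k_x\,dx\le-cx_0k_0\le-cP_0(A)P_0(B).$$
Thus $P_0(A\cap B)/(P_0(A)P_0(B))$ is at distance at least $c$ from 1, on the side required by NQD. Passing from $P_0$ to $P$ multiplies each of the three probabilities by a factor in $[1-\eta_0,1+\eta_0]$. For small $\eta_0$, the ratio stays on the same side of 1. □

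To verify (3.9), we write $S=\mathbf p\cdot\xi$, $T=\mathbf q\cdot\xi$, and
$$f=1_{(u,\infty)}-\Phi(-u),\qquad\tilde f=1_{(v,\infty)}-\Phi(-v),\qquad\Lambda(F)=E_0[HF].$$
Under $P_0$, the variables $S$ and $T$ are independent and standard normal. So the left side of (3.9) equals
$$\Lambda(f(S)\tilde f(T))-\Lambda(f(S))\Lambda(\tilde f(T)).\tag{3.10}$$

## 4 Proofs of the main results

*Proof of Theorem 2.1* By (A1)-(A3) and Young's inequality, $\max|b_l|\le\beta:=CN^{-1/2}$ and $\sum b_l^2\le C$. We may assume that $N$ is large. Truncations of $\sum b_le_l$ converge in $L^2$ and our constants are uniform, so we may also assume that $\{b_l\}$ has finite support.

Write $U_n=S-T$, where $S=\sum b_l^+e_l$ and $T=\sum b_l^-e_l$. This pair is NQD with covariance $-\kappa_n$. Lemma 3.6 also applies to $T+\lambda Z$ for $c\le\lambda\le1$, because $\lambda Z$ is a sum of arbitrarily small independent normal variables placed at unused indices.

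*First bound.* We may assume that $\kappa_n\le1/4$. Then $\operatorname{Var}S+\operatorname{Var}T=1-2\kappa_n\ge1/2$, and by symmetry we may take $\lambda^2=\operatorname{Var}S\ge1/4$. Apply Lemma 3.6 first to $S$ and then to $T+\lambda Z$. This gives
$$\sup_y|P(S^*-T^*\le y)-\Phi(y)|\le C(\delta+\kappa_n).$$
By Lemma 3.1(1), $|E\Theta_\ell(S-T)-E\Theta_\ell(S^*-T^*)|\le C\kappa_n\ell^{-2}$, uniformly in $z$. Hence $\Delta_n\le C(\delta+\kappa_n+\ell+\kappa_n\ell^{-2})$ for all $\ell>0$. Optimizing in $\ell$ gives $\Delta_n\le C(\delta+\kappa_n^{1/3})$.

*Second bound.* Let $(S_0,T_0)$ be centred Gaussian with the covariance matrix of $(S,T)$. Lemma 3.3, applied to $(xS+yT)/(x+y)$, gives
$$|Ee^{i(xS+yT)}-Ee^{i(xS_0+yT_0)}|\le C\delta(x+y)^{2+s}\qquad(x,y\ge0).$$
Take $R=C\sqrt{\log(1/\delta)}$ with $C$ large. Lemma 3.6 gives $P(|T|>R)\le2P(|T+Z|>R)\le C\delta$, and also $P(|T_0|>R)\le C\delta$.

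Let $\Omega=c_1R$ and $0\le x\le\Omega$. Consider the entire function
$$F(\zeta)=E[e^{i(xS+\zeta T)};|T|\le R]-E[e^{i(xS_0+\zeta T_0)};|T_0|\le R].$$
It satisfies $|F|\le\delta^{1/2}$ on $[0,\Omega]$ and $|F|\le2e^{2c_1R^2}$ on $\{|\zeta|\le2\Omega\}$.

In this disc slit along $[0,\Omega]$, the harmonic measure of the slit is at least an absolute constant $c_2>0$ at every point of $[-\Omega,0)$. Since $\log|F|$ is subharmonic,
$$|F(-x)|\le2\delta^{c_2/2}e^{2c_1R^2}\le2\delta^{c_2/4}$$
when $c_1$ is small. Therefore $|Ee^{ixU_n}-e^{-x^2/2}|\le\min(x^2,C\delta^c)$ for $|x|\le\Omega$. Esseen's smoothing inequality [19] now gives
$$\Delta_n\le C\int_0^\Omega\min(x^2,\delta^c)\frac{dx}x+\frac C\Omega\le C(\log N)^{-1/2}.\qquad\square$$

*Proof of Corollary 2.1* Let $\mu=2$ under (A4), and $\mu=1$ under the alternative condition. Young's inequality gives $\sum_l|b_{l+1}-b_l|^\mu\le CN^{1-3\mu/2}$. For $q\le|i-j|<2q$,
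$$b_i^+b_j^-\le(b_i-b_j)^2\le CN^{\mu/2-1}q^{\mu-1}\sum_{|l-i|\le2q}|b_{l+1}-b_l|^\mu.$$
These pairs thus contribute at most $CV(q)(q/N)^\mu$ to $\kappa_n$. They also contribute at most $CV(q)$, since $\sum b_l^2\le C$. Summing over dyadic $q$ gives $\kappa_n\le CN^{-\theta'}$ whenever $0<\theta'\le\theta$ and $\theta'<\mu$.

For $\mu=2$, take $\theta'=\min(\theta,3/2)$. In both cases, apply Theorem 2.1 with $s=\min(r-2,2\theta/3)$. □

The upper bounds in Theorems 2.2 and 2.3 follow, and only the lower bounds remain. From now on $n$ is large, and constants may depend on $K$ but not on $M$.

Let $\mathbf b$ be the unit vector proportional to $(b_l)$. It does not depend on the law of $\{e_j\}$. In both theorems it is supported on an interval $D$ of $d\asymp N$ indices, and
$$\|\mathbf b\|_\infty\le Cd^{-1/2},\qquad\|\mathbf b^\pm\|^2\ge c_0>0,\qquad\rho_n^2\asymp N^{-1}\operatorname{Var}(\mathbf b\cdot e).$$
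All examples below have $\operatorname{Var}(\mathbf b\cdot e)\to1$, so (A3) holds. For admissible $\mathbf p,\mathbf q$, put $a=\mathbf p\cdot\mathbf b$ and $a'=\mathbf q\cdot\mathbf b$. Since $\mathbf p$ and $\mathbf q$ are nonnegative,
$$a^2\le1-c_0,\qquad a'^2\le1-c_0.\tag{4.1}$$

*Proof of Theorem 2.2*

*The moment term.* Let the $e_j$ be i.i.d. copies of $Z+\sqrt N(\pi-\pi')$, where $\pi,\pi'$ are independent Poisson variables of mean $N^{-r/2}/2$. Then $E|e_j|^r\le C$. The sum $W=\mathbf b\cdot e$ has variance $\sigma^2=1+N^{1-r/2}$ and characteristic function
$$e^{-\sigma^2x^2/2}\exp\Big\{N^{-r/2}\sum_j\psi(x\sqrt N\,\mathbf b_j)\Big\},\qquad\psi(y)=\cos y-1+\frac{y^2}2\ge0.$$
At least $cN$ coordinates satisfy $|\mathbf b_j|\ge cN^{-1/2}$. So the excess over $e^{-\sigma^2x^2/2}$ is at least $cN^{1-r/2}$ on $[1,2]$, and it is nonnegative everywhere. Integration against $\varphi$ gives
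$$2\Delta_n\ge Ee^{-W^2/2}-Ee^{-\sigma^2Z^2/2}\ge cN^{1-r/2}.$$

*The covariance term: construction.* Put $\ell=d^{-\theta/3}$. Let $\Pi$ be the orthogonal projection of $\mathbf R^D$ onto the span of $\mathbf b^+$ and $\mathbf b^-$, and set
$$\Sigma=I-\tfrac12\Pi-(\tfrac12-\ell^2)\mathbf b\mathbf b^{\mathsf T}.$$
Then
$$\tfrac12\Pi\le I-\Sigma\le\Pi,\qquad\Sigma\ge\tfrac12(I-\mathbf b\mathbf b^{\mathsf T}).\tag{4.2}$$
Let $\gamma_0,\gamma_1$ be the densities of $P_0=\mathcal N(0,I)$ and $P_1=\mathcal N(0,\Sigma)$, and let $\partial_\pm$ denote differentiation along $\mathbf b^\pm$. For a small constant $\eta>0$, let $\xi$ have density
$$(1+H)\gamma_0=\gamma_0-\eta\ell^3\partial_+\partial_-\gamma_1.$$

Take orthonormal coordinates $x_1,x_2$ in the range of $\Pi$, with $x_1$ along $\mathbf b$. Then
$$\frac{\gamma_1}{\gamma_0}=\frac{\sqrt2}\ell e^{-x_1^2(\ell^{-2}-1)/2-x_2^2/2},\qquad|\partial_+\partial_-\gamma_1|\le\frac C{\ell^2}\Big(1+\frac{x_1^2}{\ell^2}+x_2^2\Big)\gamma_1.$$
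Hence $|H|\le C\eta$, and we have defined a symmetric probability density. Moreover, $\Lambda(F)=-\eta\ell^3E_1\partial_+\partial_-F$, with derivatives taken in the sense of distributions.

*Verification of (3.9).* Put $p_\pm=\mathbf p\cdot\mathbf b^\pm$, $q_\pm=\mathbf q\cdot\mathbf b^\pm$, $\alpha=\|\Pi\mathbf p\|$ and $\alpha'=\|\Pi\mathbf q\|$. We have
$$\partial_+\partial_-\{f(S)\tilde f(T)\}=p_+p_-f''\tilde f+(p_+q_-+p_-q_+)f'\tilde f'+q_+q_-f\tilde f''.$$
The middle term is nonnegative, so its contribution to $\Lambda$ is nonpositive. We claim that
$$p_+p_-|E_1f''(S)\tilde f(T)|\le C\alpha\alpha'\varphi(u)\varphi(v),\qquad p_+p_-|E_1f''(S)|\le C\alpha\varphi(u).\tag{4.3}$$

We may assume that $\alpha>0$. Under $P_1$, write $\operatorname{Var}S=1-A$, $\operatorname{Var}T=1-A'$ and $\operatorname{Cov}(S,T)=-B$. By (4.1) and (4.2),
$$A\asymp\alpha^2,\qquad A'\le\alpha'^2,\qquad B^2\le AA',\qquad1-A\ge c_0/2.$$
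Put $x=u\sqrt{A/(1-A)}$. The density of $S$ at $u$ is $k(u)=(1-A)^{-1/2}\varphi(u)e^{-x^2/2}$, and
$$|k'(u)|\le C\alpha^{-1}|x|e^{-x^2/2}\varphi(u).$$
As $p_\pm\le\alpha$, this proves the second inequality in (4.3).

Given $S=u$, the variable $T$ is $\mathcal N(\mu x,\varsigma^2)$, where
$$\mu=-\frac B{\sqrt{A(1-A)}},\qquad\varsigma^2=1-A'-\frac{B^2}{1-A}.$$
Thus $\mu^2\le1-\varsigma^2\le C\alpha'^2$. For $0\le z\le1$, put $y_z=(v-z\mu x)/\varsigma$. The Cauchy-Schwarz inequality gives $v^2\le y_z^2+z^2x^2$, so $\varphi(y_z)\le\varphi(v)e^{z^2x^2/2}$. Also
$$|\Phi(y_0)-\Phi(v)|\le\varphi(v)\min\{|v|(\varsigma^{-1}-1),|v|^{-1}\}\le C\alpha'\varphi(v)/\varsigma.$$
Integrating over $z$, we obtain
$$|\Phi(y_1)-\Phi(v)|\le\frac{C\alpha'}\varsigma\varphi(v)\Big\{1+|x|\int_0^1e^{z^2x^2/2}dz\Big\}.$$
Since $x^2\int_0^1e^{-(1-z^2)x^2/2}dz\le2$, these estimates yield
$$|E_1f''(S)\tilde f(T)|=\Big|\frac\partial{\partial u}\big[k(u)\{\Phi(v)-\Phi(y_1)\}\big]\Big|\le\frac{C\alpha'}{\alpha\varsigma}\varphi(u)\varphi(v).$$

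It remains to show that $p_+p_-\le C\alpha^2\varsigma$. Bessel's inequality gives $(p_++p_-)^2+(q_++q_-)^2\le1$. Together with (4.1) and (4.2), this yields
$$2\varsigma^2\ge1-a^2-a'^2\ge\max\{4p_+p_-,\ c_0-\alpha^2\}.$$
If $\alpha^2\le c_0/2$, then $\varsigma\ge c$. Otherwise $p_+p_-\le\varsigma^2\le C\alpha^2\varsigma$. This proves (4.3).

By (3.10), (4.3) and its counterpart for $\mathbf q$, the left side of (3.9) is at most
$$C\eta\ell^3\alpha\alpha'\varphi(u)\varphi(v)\le C\eta\ell^3d^{-1}\|\mathbf p\|_1\|\mathbf q\|_1\varphi(u)\varphi(v).$$
Let $G$ have covariance matrix $\ell^3(I-d^{-1}\mathbf 1\mathbf 1^{\mathsf T})$. Then $\rho=\ell^3d^{-1}\|\mathbf p\|_1\|\mathbf q\|_1$, and Lemma 3.7 applies for small $\eta$.

*The resulting error.* Take $e=\xi+G$ on $D$, and independent standard normal variables elsewhere. This sequence is centred and LNQD, with bounded third moments. Its off-diagonal covariances are $O(\ell^3/d)$ within $D$ and zero otherwise. Hence $V(q)\le Cd^{-\theta}1\{q<d\}$, and (A1) holds.

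Let $\nu^2=\operatorname{Var}(\mathbf b\cdot G)\le\ell^3$ and $\tilde\ell^2=\ell^2+\nu^2$. The distribution function of $\mathbf b\cdot e$ is
$$\Phi\big(y/\sqrt{1+\nu^2}\big)+\eta\ell^3\|\mathbf b^+\|^2\|\mathbf b^-\|^2\varphi_{\tilde\ell}'(y).$$
The second term has modulus at least $c\ell$ at $y=\tilde\ell$, while the variance of $\mathbf b\cdot e$ is $1+O(\ell^3)$. Therefore $\Delta_n\ge c\ell\ge cN^{-\theta/3}$. □

*Proof of Theorem 2.3* Here $b_l$ is proportional to $w_l-w_{l+1}/2$. Thus, for some $\lambda_n\asymp d^{-1/2}$,
$$\mathbf b_l=\lambda_n\Big\{(2+3(-1)^l)K\Big(\frac{t-l/n}{h_n}\Big)+O(d^{-1})\Big\}\qquad(l\in D).$$
Put $Q(\mathbf p,\mathbf q)=\sum_{|i-j|=1}p_iq_j$, and let $\mathbf b^{(x)}$ be $\mathbf b$ shifted by $x$. After decreasing $c_0$ if necessary,
$$Q(\mathbf b^+,\mathbf b^-)\ge c_0,\qquad\|\mathbf b-\mathbf b^{(x)}\|\le C(|x|+1)/d\quad\text{for even }x.\tag{4.4}$$
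Put $c_1=c_0^2/64$, and define $\omega\asymp\sqrt{\log N}$ by $e^{-c_1\omega^2/2}=d^{-1-\theta}$.

*Construction on one window.* Let $\xi\in\mathbf R^D$ have density $1+H$ with respect to $P_0$, where
$$H(\mathbf x)=\eta\{\cos(\omega\,\mathbf b\cdot\mathbf x)-e^{-\omega^2/2}\}.$$
Let $\mathbf 1_i$ be the $i$th coordinate vector, and let the $\zeta_{ij}$ be independent standard normal variables. Define the stationary Gaussian sequence
$$G=\sum_{i<j\le i+3d}\sqrt{\vartheta_{j-i}}\,\zeta_{ij}(\mathbf 1_i-\mathbf 1_j),\qquad\vartheta_1=\omega^{-2},\quad\vartheta_k=d^{-1-\theta}\ (k\ge2).$$
Each summand is LNQD, and the covariance operator of $G$ has norm $O(\omega^{-2})$. Let $G^D$ be the part of the sum with $i,j\in D$. For $G^D$ and admissible $\mathbf p,\mathbf q\in\mathbf R^D$,
$$\rho\ge\max\{d^{-1-\theta},\ \omega^{-2}Q(\mathbf p,\mathbf q)\}.$$

Integration by parts over the Gaussian tail beyond $u$ gives $|Ef(Z)e^{i\lambda Z}|\le C\varphi(u)/(1+|\lambda|)$. Consequently
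$$|\Lambda(f(S)\tilde f(T))|\le\frac{C\eta\,e^{-\omega^2(1-a^2-a'^2)/2}}{(1+\omega|a|)(1+\omega|a'|)}\varphi(u)\varphi(v).\tag{4.5}$$
Similarly, by (4.1), the product term in (3.10) has modulus at most $C\eta^2e^{-c_0\omega^2}\varphi(u)\varphi(v)$.

If $1-a^2-a'^2\ge c_1$, then (4.5) is at most $C\eta\rho\varphi(u)\varphi(v)$, by the choice of $\omega$.

Otherwise $\|\mathbf b-a\mathbf p-a'\mathbf q\|^2<c_1$. Then $a^2,a'^2\ge c_0/2$ by (4.1). The numbers $a$ and $a'$ have opposite signs, because every vector of one sign has squared distance at least $c_0$ from $\mathbf b$. Say $a>0>a'$. Then $a\mathbf p$ and $|a'|\mathbf q$ are within $\sqrt{c_1}$ of $\mathbf b^+$ and $\mathbf b^-$, respectively. Hence $Q(\mathbf p,\mathbf q)\ge c_0-4\sqrt{c_1}=c_0/2$, and again (4.5) is at most $C\eta\rho\varphi(u)\varphi(v)$.

By Lemma 3.7, $\xi+G^D$ is LNQD for small $\eta$. Extend $\xi$ by independent standard normal variables outside $D$. By Lemma 3.1(3), $e=\xi+G$ is LNQD. It is centred and has bounded third moments. For $\mathbf c\in\mathbf R^D$,
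$$Ee^{i\mathbf c\cdot\xi}=e^{-\|\mathbf c\|^2/2}\big\{1+\eta e^{-\omega^2/2}(\cosh(\omega\,\mathbf c\cdot\mathbf b)-1)\big\}.\tag{4.6}$$
In particular, $\xi$ has covariance matrix $I-\eta\omega^2e^{-\omega^2/2}\mathbf b\mathbf b^{\mathsf T}$. So $V(1)\le C$ and $V(q)\le Cd^{-\theta}1\{q\le3d\}$ for $q\ge2$. Thus (A1) holds.

Let $W=\mathbf b\cdot e$ and $\sigma_0^2=1+\operatorname{Var}(\mathbf b\cdot G)=1+O(\omega^{-2})$. By (4.6), the difference $Ee^{iyW}-e^{-\sigma_0^2y^2/2}$ is nonnegative everywhere and at least $c$ for $|y-\omega|\le1$. Integration against $\varphi(y-\omega)$ gives
$$E\psi(W)-E\psi(\sigma_0Z)\ge c,\qquad\psi(x)=e^{-x^2/2}\cos\omega x.\tag{4.7}$$
The total variation of $\psi$ is $O(\omega)$, and $|\operatorname{Var}W-\sigma_0^2|\le C\omega^2e^{-\omega^2/2}$. Hence $\Delta_n\ge c/\omega$, which proves the first assertion.

*The stationary construction.* Let $\pi_x$, $x\in\mathbf Z$, be independent Bernoulli variables of mean $1/d$. Call $x$ *active* if $\pi_x=1$ and $\pi_y=0$ for $0<|y-x|<d$. The windows $D+x$ with $x$ active are disjoint.

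Given $\pi$, place independent shifted copies of the above vector on these windows, and independent standard normal variables elsewhere. Call the resulting sequence $\xi$. Put $e=\xi+G+G'$, where $G'$ is an independent copy of $G$. This sequence is strictly stationary. Its conditional means given $\pi$ vanish, so the moment and covariance bounds above remain valid.

We check that $e$ is LNQD. Given $\pi$, the sequence $\xi+G$ is LNQD by the preceding argument and Lemma 3.1(3). For finitely supported admissible $\mathbf p,\mathbf q$, put
$$F(y,\pi)=P(\mathbf p\cdot(\xi+G)+y>u\mid\pi),$$
and define $\tilde F$ from $\mathbf q$ and $v$ in the same way. It suffices to show that
$$\operatorname{Cov}\big(F(\mathbf p\cdot G',\pi),\tilde F(\mathbf q\cdot G',\pi)\big)\le0.\tag{4.8}$$

Let $\nabla_xF$ be the increment of $F$ when $\pi_x$ changes from 0 to 1. This change affects at most three windows. They all lie in $D_x=\bigcup_{|z-x|<d}(D+z)$, an interval of fewer than $3d$ indices.

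Consider an active window on which the restriction of $\mathbf p$ has norm $\lambda>0$. By (4.1), the corresponding part of $\mathbf p\cdot\xi$ has density $\varphi_\lambda\{1+O(e^{-c_0\omega^2/2})\}$. Its distribution function therefore differs from that of $\lambda Z$ by at most $Ce^{-c_0\omega^2/2}\lambda\varphi_\lambda$, pointwise. Replace the affected windows one at a time, and convolve with the remaining independent terms. The intermediate densities are comparable, so
$$|\nabla_xF|\le Ce^{-c_0\omega^2/2}\Big(\sum_{i\in D_x}p_i\Big)\partial_yF.\tag{4.9}$$
The same bound holds for $\tilde F$, with $\mathbf q$ in place of $\mathbf p$.

Now use the standard interpolation between independent and identical copies. For $z\in[0,1]$, replace $G'$ by $zG'+\sqrt{1-z^2}\,G''$, where $G''$ is a further independent copy. Keep each $\pi_x$ with probability $z$ and resample it otherwise. Let a superscript $z$ denote evaluation at these new arguments. Then
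$$\frac d{dz}E[F\tilde F^z]=\operatorname{Cov}(\mathbf p\cdot G',\mathbf q\cdot G')\,E[\partial_yF\,(\partial_y\tilde F)^z]+\operatorname{Var}(\pi_0)\sum_xE[\nabla_xF\,(\nabla_x\tilde F)^z].$$
Each index belongs to fewer than $3d$ of the intervals $D_x$. By (4.9), the derivative is therefore at most
$$\big(-d^{-1-\theta}+Ce^{-c_0\omega^2}\big)\Big(\sum_{|i-j|\le3d}p_iq_j\Big)E[\partial_yF\,(\partial_y\tilde F)^z],$$
which is nonpositive for large $n$. Integrating over $z$ proves (4.8).

Finally, let $W=\mathbf b\cdot e$ and $\sigma_0^2=1+2\operatorname{Var}(\mathbf b\cdot G)$. By (4.6), the conditional characteristic function of $W$ given $\pi$ is at least $e^{-\sigma_0^2y^2/2}$ for all $y$.

With probability at least $c/\omega$, some even $x$ with $|x|\le cd/\omega$ is active. For such an $x$, (4.4) gives $\mathbf b\cdot\mathbf b^{(x)}\ge1-\omega^{-2}$. On this event, (4.6) shows that the conditional characteristic function exceeds $e^{-\sigma_0^2y^2/2}$ by at least $c$ for $|y-\omega|\le1$.

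Thus (4.7) holds with $c/\omega$ on the right. At most two active windows meet $D$, so again $|\operatorname{Var}W-\sigma_0^2|\le C\omega^2e^{-\omega^2/2}$. We conclude that $\Delta_n\ge c\omega^{-2}\ge c/\log N$. □
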